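# Worst-Case Mechanisms for Prediction with Missing Data: Contrasting MAR with NMAR at the Same Missing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Two missingness mechanisms with the same missing rate can lead to different prediction errors. We ask which signals remain predictable under every mechanism of rate $p$, when the predictor is Bayes-optimal for the mechanism it faces. For independent features, the answer is that only sparse signals do. Whatever the dimension and the target, the worst-case $R^2$ exceeds that of the best $k$ features by at most $2/(p\sqrt k)$, and the scale $k\asymp p^{-2}$ is sharp.

The phenomenon persists if the masks must be i.i.d. Bernoulli, at the scale $\log k=\tilde\Theta(1/p)$. For categorical features, it persists even if the incomplete covariates must have exactly the law they would have if missing completely at random. In that case we determine $\log k$ up to a universal constant. In contrast, data missing at random preserve all low-order interactions between such features, however many features are involved.

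## 1 Introduction

Missing values can be handled more simply for prediction than for inference. Inference usually relies on the data being missing at random (MAR; Rubin, 1976). For prediction, crude imputation followed by a consistent learner reaches the Bayes risk (Josse et al., 2019), even when the data are not missing at random (NMAR; Bertsimas et al., 2021; Le Morvan et al., 2021).

The Bayes risk itself, however, depends on the mechanism. Bertsimas et al. (2021, theorem 4.1) compare two mechanisms that hide one feature equally often. They find that NMAR can be better or worse than MAR, and they call for a better taxonomy. Their experiments also include an "adversarially missing" design, in which existing masks are reallocated across rows. Together, these suggest a question: *which part of a signal survives every mechanism with a given missing rate, or every reallocation of given masks?*

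The closest results we know concern parameter estimation. An adversary who corrupts a fraction $p$ of each column causes errors that grow with the dimension $d$ (Liu et al., 2021), and prevents Gaussian linear regression once $p\gtrsim d^{-1/2}$ (Diakonikolas et al., 2026). Ma et al. (2024) and Caramanis et al. (2026) study estimation when only a fraction of the rows is NMAR. For prediction, Globerson and Roweis (2006) train linear classifiers against feature deletion, and Mahloujifar et al. (2019) show that changing $O(\sqrt d)$ independent features defeats a fixed imperfect classifier. In our setting the target is arbitrary, the predictor knows the mechanism and may exploit the mask, and no bound involves $d$.

We proceed in three steps.

- In Section 2, only the missing rates are constrained. For any discrete feature law, we characterize the worst-case error within a factor of 2. For independent features, we deduce that about $p^{-2}$ features account for all the accuracy that can be guaranteed.
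- In Section 3, the mechanism must imitate data missing completely at random (MCAR). Sparsity remains necessary, but the relevant number of features becomes exponential in $1/p$.
- In Section 4, we bound the worst MAR mechanism and obtain a taxonomy of signals and mechanisms.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the $L^2$ norm, and TV for total variation distance. Masks are identified with subsets of $[d]$. We set
$$e(V\mid W)=\|V-\mathbb E[V\mid W]\|.$$
This is a seminorm in $V$, bounded by $\|V\|$. The letters $c,C$ denote positive universal constants.

## 2 Worst-Case Accuracy with Generic Missingness Mechanisms

### 2.1 Setting

Let $X=(X_1,\dots,X_d)$ be the features, $Y$ a square-integrable target, and $f(X)=\mathbb E[Y\mid X]$ the signal. A *mechanism* draws a mask $M\in\{0,1\}^d$ from $X$ and independent randomness, with $M_j=1$ if $X_j$ is missing. The predictor sees $O$, which consists of $M$ and the observed entries. Missingness raises the Bayes risk under square loss by $e(f\mid O)^2$. No imputation rule or learner can avoid this cost.

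For $0<p\le 1/2$, define
$$\Delta_{\rm any}(p)=\sup\big\{e(f\mid O)^2:\ \mathbb P(M_j=1)\le p\text{ for all }j\big\},\qquad 
\sigma_k=\min_{|J|\le k}e(f\mid X_J)^2 .$$
Thus $\sigma_k$ is the cost of discarding all but the best $k$ features. Let $\Delta_{\rm MCAR}(p)$ be the cost of deleting entries independently with probability $p$.

When the features are independent, let $f=\sum_Sf_S$ be the ANOVA decomposition. Write $f^{\le L}=\sum_{|S|\le L}f_S$, $f^{>L}=f-f^{\le L}$, and $D_jg=g-\mathbb E[g\mid X_{-j}]$. We call independent features *$\kappa$-categorical* if each value of each feature has probability at least $\kappa$, where $0<\kappa\le1/2$. We use three standard facts (O'Donnell, 2014, chapters 8 and 10).

- **(F1)** $\Delta_{\rm MCAR}(t)=\sum_S(1-(1-t)^{|S|})\|f_S\|^2\ge t\operatorname{Var}f$ for $t\in[0,1]$.
- **(F2)** (Efron–Stein) $\operatorname{Var}g\le\sum_j\|D_jg\|^2$. If $g=g^{\le L}$, this sum is at most $L\operatorname{Var}g$.
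- **(F3)** (Hypercontractivity) If the features are $\kappa$-categorical and $g=g^{\le L}$, then $\mathbb Eg^4\le(9/\kappa)^L\|g\|^4$.

### 2.2 Worst-case prediction error

For $\lambda\in\mathbb R_+^d$, let $d_\lambda(x,x')=\sum_{j:x_j\ne x'_j}\lambda_j$.

**Theorem 2.1.** *Let $X$ have finite support, with arbitrary dependence between features. Define*
$$K(p)=\inf_{h,\ \lambda\ge0}\Big\{\|f-h\|^2+p\sum_j\lambda_j\ :\ (h(x)-h(x'))^2\le4\,d_\lambda(x,x')\text{ on the support}\Big\}.$$
*Then $K(p)\le\Delta_{\rm any}(p)\le2K(p)$.*

**Theorem 2.2.** *Let the features be independent, with arbitrary marginal laws. For every signal and every $k\ge1$,*
$$\sigma_k\le\Big(1+\frac{2}{p\sqrt k}\Big)\,\Delta_{\rm any}(p).$$

Both proofs are in Appendix A. The weight $\lambda_j$ is the price of hiding feature $j$, and the total price is of order at most $1/p$. Outside the $k$ most expensive features, the prices have small Euclidean norm. By concentration, $h$ then barely depends on those remaining features.

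### 2.3 Discussion

Dividing by $\operatorname{Var}Y$, Theorem 2.2 gives
$$R^2(\text{worst mechanism of rate }p)\ \le\ R^2(\text{best }k\text{ features})+\frac2{p\sqrt k}.$$

**Example 2.3 (The scale $p^{-2}$ is sharp).** Let $X$ consist of an odd number $d$ of uniform signs, with sum $S$, and let $f=\mathbf 1\{S>0\}$. The majority of the observed signs is wrong only if $|M|\ge|S|$. For every $t>0$, this has probability at most $(t+1)/\sqrt d+pd/t$. Hence
$$\Delta_{\rm any}(p)\le2(p\sqrt d)^{1/2}+d^{-1/2}.$$
If $d\to\infty$ with $d=o(p^{-2})$, then $\Delta_{\rm any}(p)\to0$. Yet $\sigma_{\lfloor d/2\rfloor}\to1/6$ by the central limit theorem.

Theorem 2.1 says that worst-case missingness acts as a nonparametric $\ell_1$ penalty. It parallels the link between robust regression and the Lasso (Xu et al., 2010), and the use of transport duality for adversarial risk (Bhagoji et al., 2019). Under MCAR, zero imputation acts as a ridge penalty instead (Ayme et al., 2023). The principle that functions of small sensitivity depend on few coordinates appears, for other notions of sensitivity, in Friedgut (1998) and Austin (2016).

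## 3 Mechanisms that Imitate MCAR

### 3.1 Setting

The mechanisms of Section 2 may be easy to notice, for instance because they delete whole blocks. We now consider two smaller classes.

- A *reallocation* is a mechanism with $M\sim\mathrm{Ber}(p)^{\otimes d}$. This is the population version of permuting MCAR masks across rows.
- A mechanism is *disguised* if $O$ has exactly the law it has under independent deletion at rate $p$. No test based on the incomplete covariates can distinguish it from MCAR.

Writing $\Delta_{\rm re}$ and $\Delta_{\rm dis}$ for the corresponding suprema, we have
$$\Delta_{\rm MCAR}(p)\le\Delta_{\rm dis}(p)\le\Delta_{\rm re}(p)\le\Delta_{\rm any}(p).$$
Throughout, $0<\varepsilon\le1/2$.

### 3.2 Categorical variables: a disguised mechanism removes dense signals

**Theorem 3.1.** *For $\kappa$-categorical features and every signal,*
$$\Delta_{\rm dis}(p)\ge\sigma_k-\varepsilon\operatorname{Var}f\qquad\text{whenever}\qquad\log k\ge C\,\frac{\log(1/\kappa)\log(1/\varepsilon)}{p}.$$

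The proof is in Appendix B. Conditioning on a noisy copy of the signal tilts most features only slightly. Selective deletion can cancel a slight tilt, and a duality argument then makes the disguise exact.

**Example 3.2 (Linear signal).** Let $f=d^{-1/2}\sum_jX_j$ with uniform signs. Under MCAR, the Bayes predictor explains a fraction $1-p$ of the signal. Lemma B.1 gives an explicit disguised mechanism under which it explains at most $8/(p^2d)$.

**Example 3.3 (The exponent is sharp in all three parameters).** Take $w$ address features, each uniform on $q\ge2$ categories, and $q^w$ uniform signs. Let $f$ be the sign selected by the address. Then $\kappa=1/q$, $\operatorname{Var}f=1$ and $\sigma_k\ge1-kq^{-w}$.

Whether the address and the selected sign are all observed can be read from $O$. Under any disguised mechanism this event therefore has probability $(1-p)^{w+1}$, and on it $f$ is known. So $\Delta_{\rm dis}(p)\le1-(1-p)^{w+1}$, and the conclusion of Theorem 3.1 requires
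$$k\ge q^w\big((1-p)^{w+1}-\varepsilon\big).$$
Taking $w+1=\lfloor\log(1/(2\varepsilon))/(2p)\rfloor$ gives $k\ge\varepsilon q^w$. For $p$ and $\varepsilon$ below a universal constant, this means $\log k\ge c\log(1/\kappa)\log(1/\varepsilon)/p$.

### 3.3 Continuous variables: reallocating the masks is enough

A continuous feature can be cut into any number $q$ of bins. Example 3.3 thus rules out a version of Theorem 3.1 for continuous features. Reallocations face no such obstacle.

**Theorem 3.4.** *Let the features be independent, with arbitrary marginal laws, and let $0\le f\le1$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*
$$\Delta_{\rm re}(p)\ge\sigma_k-\varepsilon\qquad\text{whenever}\qquad\log k\ge C_\varepsilon\,\frac{\log^2(1/p)}{p}.$$

The proof is in Appendix C. We hide the signal using an i.i.d. mask and $O(1/p)$ additional deletions. We then spread those deletions so thinly that they barely change the law of the mask.

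**Example 3.5 (Exponentially many features are needed).** Take $w$ uniform address bits and $2^w$ blocks of $n$ uniform signs, where $n$ is odd and $w/p\le n\le2w/p$. Let $S$ be the sum of the addressed block and $f=\mathbf 1\{S>0\}$. Any $k$ features meet at most $k$ blocks, so $\sigma_k\ge\frac14(1-k2^{-w})$.

Under any reallocation, the observed majority of the addressed block is correct unless one of three events occurs.

- The address is incomplete. This has probability at most $pw$.
- Some block loses more than $5w$ entries. This has probability at most $2^w2^{-5w}(1+p)^n\le2^{-w}$.
- $|S|\le5w$. This has probability at most $(5w+1)/\sqrt n\le6\sqrt{pw}$.

For $w=\lfloor10^{-4}/p\rfloor$ and small $p$, we get $\Delta_{\rm re}(p)<1/16$, while $\sigma_k\ge1/8$ for $k\le2^{w-1}$. So $\log k\ge c/p$ is necessary when $\varepsilon\le1/16$.

## 4 Discussion

**What the MAR assumption guarantees.** A mechanism is MAR if, for each $m$, $\mathbb P(M=m\mid X=x)$ depends only on the entries of $x$ that $m$ leaves observed. Let $\Delta_{\rm MAR}(p)$ be the worst cost among MAR mechanisms whose missing rates are all at most $p$.

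**Theorem 4.1.** *For $\kappa$-categorical features, every signal, and $p\le\kappa$,*
$$\Delta_{\rm MCAR}(p)\le\Delta_{\rm MAR}(p)\le38\,\Delta_{\rm MCAR}(t),\qquad t=\frac{\log(1/\kappa)}{\log(1/p)}.$$

The order of $t$ is sharp. In Example 3.3, deleting only the selected sign is MAR, has rate $p=q^{-w}$, and costs $1$. Here $t=1/w$, and $\Delta_{\rm MCAR}(t')\le(w+1)t'$ for every $t'$.

Call a family of problems *stable* for a class of mechanisms if the worst-case cost tends to $0$ as $p\to0$, uniformly over the family.

**Corollary 4.2.** *Fix $\kappa$. Consider any family of $\kappa$-categorical problems, of arbitrary dimensions, with $\operatorname{Var}f=1$.*

1. *Stability for independent deletion and stability for MAR mechanisms are equivalent. Both hold if and only if $\sup_f\|f^{>L}\|\to0$ as $L\to\infty$.*
2. *Stability for disguised mechanisms, for reallocations, and for arbitrary mechanisms are equivalent. All three hold if and only if $\sup_f\sigma_k\to0$ as $k\to\infty$.*

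Both proofs are in Appendix D. The condition in part 1 is the noise stability of Benjamini et al. (1999).

This gives a taxonomy for prediction. MAR does not tell us which of two given mechanisms is better, as Bertsimas et al. (2021) observe. It does determine what a small missing rate guarantees. With MAR, the signal needs *low-order interactions*. Without MAR, it needs *few features*, even if the covariates look exactly MCAR.

**Dependent features.** Theorem 2.1 allows any dependence, but Theorem 2.2 cannot. Let $X$ be uniform on a binary code with exponentially many words and minimum distance at least $d/4$. Taking $h=f$ and $\lambda_j=4/d$ gives $\Delta_{\rm any}(p)\le8p$ for every $\pm1$-valued $f$. For a random such $f$ and fixed $k$, a union bound gives $\sigma_k\to1$ as $d\to\infty$.

**Limitations.** These are worst-case statements about population risks, and they do not say how often such mechanisms occur in practice. A factor $\log^2(1/p)$ in the exponent separates Theorem 3.4 from Example 3.5.

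## A Proofs of Theorems 2.1 and 2.2

In all appendices we assume $k<d$, since otherwise $\sigma_k=0$.

### A.1 Proof of Theorem 2.1

*Upper bound.* Let $(h,\lambda)$ be feasible and put $\Lambda=\sum_j\lambda_j$. Let $g(O)$ be the midpoint of the range of $h$ over the support points compatible with $O$. These points differ only inside $M$, so $(h(X)-g(O))^2\le\lambda^\top M$. Therefore
$$e(f\mid O)^2\le\big(\|f-h\|+\sqrt{p\Lambda}\big)^2\le2\big(\|f-h\|^2+p\Lambda\big).$$

*Lower bound.* The loss $\mathbb E(f-g(O))^2$ is linear in the mechanism, which ranges over a polytope. It is convex in $g$, whose values may be restricted to $[\min f,\max f]$. By the minimax theorem, some $g$ has worst-case loss $\Delta_{\rm any}(p)$.

Fix this $g$, and write $g(x,m)$ for its prediction when $x$ is masked by $m$. Linear programming duality for the $d$ rate constraints gives $\lambda\ge0$ with
$$\Delta_{\rm any}(p)=\mathbb E\varphi(X)+p\sum_j\lambda_j,\qquad\varphi(x)=\max_m\big\{(f(x)-g(x,m))^2-\lambda^\top m\big\}\ge0.$$

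Given support points $x,x'$, let $m$ be the set where they differ. Then $g(x,m)=g(x',m)$ and $\lambda^\top m=d_\lambda(x,x')$. Hence
$$|f(x)-f(x')|\le\sqrt{\varphi(x)}+\sqrt{\varphi(x')}+2\sqrt{d_\lambda(x,x')}.\tag{1}$$
Define
$$h(x)=\min_{x'}\Big\{f(x')+\sqrt{\varphi(x')}+2\sqrt{d_\lambda(x,x')}\Big\}.$$
Since $\sqrt{d_\lambda}$ is a pseudometric, $(h,\lambda)$ is feasible. Taking $x'=x$ gives $h\le f+\sqrt\varphi$, and (1) gives $h\ge f-\sqrt\varphi$. Thus $\|f-h\|^2\le\mathbb E\varphi$, and $K(p)\le\Delta_{\rm any}(p)$. ∎

### A.2 Reduction to finite support

Let the features be independent. Quantize each one by refining finite partitions that generate its $\sigma$-field, and call the result $X^{[n]}$. Then $f_n=\mathbb E[f\mid X^{[n]}]\to f$ in $L^2$.

A mechanism for $X^{[n]}$ is also a mechanism for $X$, with the same mask law. Given the quantized observation, the exact observed values are independent of $X^{[n]}$. Hence $e(f_n\mid O)$ is the same in both problems, and likewise $e(f_n\mid X_J)$.

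The quantities $\sqrt{\sigma_k}$, $\sqrt{\Delta_{\rm any}}$ and $\sqrt{\Delta_{\rm re}}$ are 1-Lipschitz in $f\in L^2$. It therefore suffices to prove Theorems 2.2 and 3.4 for finite support.

### A.3 Proof of Theorem 2.2

Let $(h,\lambda)$ be feasible, let $\Lambda=\sum_j\lambda_j$, and let $J$ index the $k$ largest weights. Then
$$\sum_{j\notin J}\lambda_j^2\le\frac1k\Big(\sum_{j\in J}\lambda_j\Big)\Big(\sum_{j\notin J}\lambda_j\Big)\le\frac{\Lambda^2}{4k}.$$

Condition on $X_J$, and let $\theta$ be a conditional median of $h$. Let $V$ be the $d_\lambda$-distance from $X$ to $\{x:x_J=X_J,\ h(x)\le\theta\}$. Changing coordinate $j\notin J$ changes $V$ by at most $\lambda_j$, so (F2) gives $\operatorname{Var}V\le\Lambda^2/(16k)$.

Since $\mathbb P(V>0)\le1/2$, Cauchy–Schwarz gives $(\mathbb EV)^2\le\frac12\mathbb EV^2$, that is, $(\mathbb EV)^2\le\operatorname{Var}V$. Consequently
$$\mathbb E(h-\theta)_+^2\le4\,\mathbb EV\le\Lambda/\sqrt k.$$
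The same bound holds for $(\theta-h)_+$. Averaging over $X_J$ gives $e(h\mid X_J)^2\le2\Lambda/\sqrt k$. By Cauchy–Schwarz,
$$\sigma_k\le\Big(\|f-h\|+\sqrt{2\Lambda/\sqrt k}\Big)^2\le\Big(1+\frac2{p\sqrt k}\Big)\big(\|f-h\|^2+p\Lambda\big).$$
Take the infimum over $(h,\lambda)$ and apply Theorem 2.1. ∎

## B Proof of Theorem 3.1

In both lemmas, $Z$ has a product law $P=\bigotimes_jP_j$ with finite support, and $0<s<1$. A pair $(z,w)$ is *compatible* if $w_j\in\{z_j,\bot\}$ for all $j$, where $\bot$ is a new symbol. Let $\mu=\bigotimes_j\mu_j$ be the law obtained from $Z$ by replacing entries with $\bot$ independently with probability $s$.

### B.1 An approximate disguise

The first lemma combines sequential erasure, in the spirit of Ye et al. (2020), with the Laplace noise of Dwork et al. (2006).

**Lemma B.1.** *Fix a function $F$, a set $J\subseteq[d]$ and $b>0$. Let $T=F(Z)+\xi$, where $\xi$ is independent with density $\phi(t)\propto e^{-|t|/b}$. Let $Z^{(j)}$ be $Z$ with coordinate $j$ resampled. Form $W'$ from $Z$ by resampling all coordinates outside $J$, then deleting entries independently with probability $s$.*

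*There is a random $W$, compatible with $Z$, such that the laws of $(T,Z_J,W)$ and $(T,Z_J,W')$ are within TV distance*
$$\delta=\sum_{j\notin J}\mathbb E\Big(\frac{|F(Z)-F(Z^{(j)})|}{b}-s\Big)_+ .$$

*Proof.* Order the coordinates so that $J$ comes first, and delete those in $J$ independently with probability $s$. For $j\notin J$, put
$$q_j(z)=\mathbb P(Z_j=z\mid T,Z_{<j})/P_j(z).$$
Using a fresh coin, keep $Z_j$ with probability $\min\{1,(1-s)/q_j(Z_j)\}$.

Given $(T,Z_{<j},W_{<j})$, the output $W_j$ equals $z\ne\bot$ with probability $P_j(z)\min\{q_j(z),1-s\}$. Its conditional law is therefore at TV distance
$$\delta_j=\sum_zP_j(z)\,(1-s-q_j(z))_+$$
from $\mu_j$. Replace the outputs outside $J$ by independent draws from $\mu_j$, one at a time, starting from the last. This bounds the distance in the statement by $\sum_{j\notin J}\mathbb E\delta_j$.

Let $Z^{j\to z}$ be $Z$ with coordinate $j$ set to $z$. By Bayes' rule and independence,
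$$q_j(z)=\mathbb E\Big[\frac{\phi(T-F(Z^{j\to z}))}{\phi(T-F(Z))}\,\Big|\,T,Z_{<j}\Big]\ge1-\frac1b\,\mathbb E\big[\,|F(Z)-F(Z^{j\to z})|\ \big|\ T,Z_{<j}\big].$$
Jensen's inequality now gives $\sum_{j\notin J}\mathbb E\delta_j\le\delta$. ∎

For Example 3.2, take $Z=X$, $F=f$, $J=\emptyset$, $s=p$ and $b=2/(p\sqrt d)$. Then $\delta=0$, so $W$ has the MCAR law and is independent of $T$. Hence $\mathbb E[f\mid W]=-\mathbb E[\xi\mid W]$, whose variance is at most $2b^2=8/(p^2d)$.

### B.2 Making the disguise exact

**Lemma B.2.** *Let $\gamma$ be a law on compatible pairs, with first marginal $P$ and second marginal within TV distance $\delta\le1$ of $\mu$. Then some law $\gamma^*$ on compatible pairs has marginals $P$ and $\mu$ and satisfies $\mathrm{TV}(\gamma,\gamma^*)\le5\sqrt{\delta/s}$.*

*Proof.* Assume $\delta>0$. Let $\Gamma$ be the polytope of laws on compatible pairs with marginals $P$ and $\mu$. It contains the law $\gamma_0$ of independent deletion. By the minimax theorem, it suffices to show, for each function $0\le\ell\le1$ on compatible pairs, that
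$$\mathbb E_\gamma\ell\le V+5\sqrt{\delta/s},\qquad\text{where } V=\max_{\gamma^*\in\Gamma}\mathbb E_{\gamma^*}\ell\le1.$$

Linear programming duality gives functions $u,v$ with $u(z)-v(w)\ge\ell(z,w)$ on compatible pairs and $\mathbb E_Pu-\mathbb E_\mu v=V$. Shift both so that $u$ has median $0$. Put
$$\psi(t)=P(u>t)-\mu(v>t),\qquad\text{so that}\qquad\int\psi=V.$$

On compatible pairs, $\mathbf 1\{u>t\}-\mathbf 1\{v>t\}$ is $0$ or $1$. So $\psi(t)$ is the mean squared error, under $\gamma_0$, of predicting $\mathbf 1\{u(Z)>t\}$ by a function of $W$. By (F1),
$$\psi(t)\ge s\,P(u>t)P(u\le t)\ge\frac s2\min\{P(u>t),P(u\le t)\}.$$
Integrating gives $\mathbb E_P|u|\le2/s$.

For $R>0$, every compatible pair satisfies
$$\ell\le\min\{1,u-v\}\le\mathbf 1\{|u|>R\}+\int_{-R-1}^{R}\big(\mathbf 1\{u>t\}-\mathbf 1\{v>t\}\big)\,dt.$$
Taking expectations under $\gamma$, and using $\psi\ge0$, gives
$$\mathbb E_\gamma\ell\le\frac{2}{sR}+V+(2R+1)\delta.$$
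Choose $R=(s\delta)^{-1/2}$. ∎

### B.3 Proof of the theorem

Normalize $\mathbb Ef=0$ and $\operatorname{Var}f=1$. Define $s$ by $(1-s)^2=1-p$, so that $p/2\le s\le p$. Set
$$b=\frac\varepsilon{22},\qquad L=\Big\lceil\frac{2\log(1/b)}s\Big\rceil,\qquad\beta=(9/\kappa)^L,\qquad A=\frac{\sqrt\beta}b.$$
For $C$ large enough, the hypothesis of the theorem implies
$$k\ge\frac{400\,\beta^3L^2}{b^{12}s^4}.\tag{2}$$

*Step 1: independent deletion.* Let $Z$ be $X$ with entries replaced by $*$ independently with probability $s$. The coordinates of $Z$ are independent. Put $G=\mathbb E[f\mid Z]$ and $G_0=\mathbb E[f^{\le L}\mid Z]$, and let $F$ be $G_0$ clipped to $[-A,A]$.

By (F1), $\|G-G_0\|^2\le(1-s)^L\le b^2$. By Jensen's inequality and (F3), $\|G_0-F\|^2\le\mathbb EG_0^4/A^2\le b^2$. Hence $\|G-F\|\le2b$.

*Step 2: selective deletion.* Let $I_j=\|D_jf^{\le L}\|^2$, and let $J$ index the $k$ largest values. By (F2), $\sum_jI_j\le L$, so $\sum_{j\notin J}I_j^2\le L^2/k$.

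The function $G_0-\mathbb E[D_jf^{\le L}\mid Z]$ does not depend on $Z_j$, and clipping is 1-Lipschitz. By Jensen's inequality and (F3),
$$\mathbb E\big(F(Z)-F(Z^{(j)})\big)^4\le16\,\mathbb E(D_jf^{\le L})^4\le16\beta I_j^2.$$
Apply Lemma B.1 to obtain $T$, $W$ and $W'$. Since $(t-s)_+\le t^4/s^3$ for $t\ge0$, inequality (2) gives
$$\delta\le\frac{16\beta L^2}{kb^4s^3}\le\frac{sb^4}{25A^4}.$$
As $W'\sim\mu$, Lemma B.2 yields a compatible pair $(Z,W^*)$ with $W^*\sim\mu$ exactly. The TV bounds in both lemmas are at most $b^2/A^2$.

*Step 3: the error.* Let $g(w)=\mathbb E[F\mid W^*=w]$, and let $\bar T$ be $T$ clipped to $[-A,A]$. Then $\|\bar T-F\|\le\sqrt2\,b$. A change of law by $b^2/A^2$ in TV changes the $L^2$ norm of a function bounded by $2A$ by at most $2b$. Therefore
$$\begin{aligned}
e(F\mid W^*)&\ge\|F-g(W)\|-2b\\
&\ge\|\bar T-g(W')\|-(4+\sqrt2)b\\
&\ge e(\bar T\mid Z_J)-(4+\sqrt2)b\\
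&\ge e(F\mid Z_J)-7b.
\end{aligned}$$
The third line uses that $W'$ is independent of $T$ given $Z_J$. It follows that $e(G\mid W^*)\ge e(G\mid Z_J)-11b$. Since $e(G\mid Z_J)\le1$,
$$e(G\mid W^*)^2\ge e(G\mid Z_J)^2-\varepsilon.$$

Draw $W^*$ from $Z$, conditionally independently of $X$. By orthogonality,
$$e(f\mid W^*)^2=e(f\mid Z)^2+e(G\mid W^*)^2\ge e(f\mid Z_J)^2-\varepsilon\ge\sigma_k-\varepsilon.$$
Finally, obtain $O$ from $W^*$ by reading both $*$ and $\bot$ as missing. Then $O$ has the MCAR law of rate $1-(1-s)^2=p$. It is a function of $W^*$, so its error is at least as large. ∎

## C Proof of Theorem 3.4

By Appendix A.2, assume that $X$ has a product law $P=\bigotimes_jP_j$ with finite support. Define $s$ by $(1-s)^3=1-p$, so that $p/3\le s\le p$. An *$s$-random set* contains each index independently with probability $s$. Set
$$N=\lceil4/\varepsilon^2\rceil,\qquad a=\frac{N^2\log N}{8s},\qquad\delta=\frac\varepsilon4,\qquad n=\lceil a/\delta\rceil,\qquad L=\Big\lceil\log_2\frac{2a\,s^{-n}}{\delta^2}\Big\rceil .$$
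For a suitable $C_\varepsilon$, the hypothesis implies $k\ge a(36/s)^L$.

*Step 1: hiding the signal outside a given set $J$.* This is an $N$-fold version of the coupling of Marton (1986).

Given $X_J$, divide $f(X)$ into $N$ equally likely quantile classes, breaking ties at random. Let $T\in[N]$ be the class and put $\bar f=\mathbb E[f\mid X_J,T]$. The classes lie in intervals of total length at most $1$, so $\|f-\bar f\|^2\le1/(4N)$. The law $Q^t$ of $X_{J^c}$ given $X_J$ and $T=t$ has density at most $N$ with respect to $P_{J^c}$. Its relative entropy is therefore at most $\log N$.

Given $X_J$, generate copies $X^t\sim Q^t$, $t\in[N]$, jointly and one coordinate at a time. At coordinate $j\notin J$, let $Q^t_j$ be the conditional law under $Q^t$ given the earlier coordinates of $X^t$. Put
$$r_j=1-\sum_z\min_tQ_j^t(z)\le\sum_t\mathrm{TV}(Q_j^t,P_j).$$
Draw a fresh uniform variable $\omega_j\in[0,1]$.

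- If $\omega_j\ge r_j$, give all copies one common value, drawn proportionally to $\min_tQ_j^t$.
- Otherwise, draw the value of copy $t$ proportionally to $Q_j^t-\min_{t'}Q_j^{t'}$.

Each copy has the required law. Cauchy–Schwarz, Pinsker's inequality and the chain rule for relative entropy give $\sum_{j\notin J}\mathbb Er_j^2\le\frac12N^2\log N$.

Draw $\omega_j$ for $j\in J$ as well, and define
$$B=\{j:\omega_j<s\},\qquad H=\{j\notin J:s\le\omega_j<r_j\}.$$
Then $B$ is $s$-random. Since $(r-s)_+\le r^2/(4s)$, we have $\mathbb E|H|\le a$.

Let $B',B''$ be $s$-random sets, independent of each other and of everything else. Put $M^0=B\cup H\cup B'\cup B''$. Now draw $T$ uniformly and independently, and set $X_{J^c}=X^T$. The pair $(X,T)$ has the law described above.

Let $O^0$ be the observation under the mask $M^0$. All copies agree outside $M^0$, so $(O^0,X_J)$ is independent of $T$. Hence $e(\bar f\mid O^0)\ge e(\bar f\mid X_J)$, and so $e(f\mid O^0)\ge e(f\mid X_J)-N^{-1/2}$. As $e(f\mid X_J)\le1/2$, every $J$ with $|J|\le k$ gives
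$$e(f\mid O^0)^2\ge\sigma_k-\varepsilon/2.\tag{3}$$

*Step 2: spreading $H$.* For a probability vector $\pi$ on $[d]$, let $J$ index its $k$ largest entries. Since $H$ avoids $J$,
$$\sum_j\pi_j\,\mathbb P(j\in H)\le a/k.$$
By the minimax theorem, some mixture of these constructions over $J$ has $\mathbb P(j\in H)\le a/k$ for every $j$. We use this mixture from now on. Inequality (3) still holds, because the loss of each predictor is linear in the mixture. The laws of $X$ and $B$, the bound on $\mathbb E|H|$, and the independence of $B',B''$ are also preserved.

*Step 3: the mask is nearly i.i.d.* We use a planted second-moment calculation, as in Mossel et al. (2022), together with (F3) to handle the dependence between $H$ and $B$.

Let $\tilde H=H$ if $|H|\le n$, and $\tilde H=\emptyset$ otherwise. Then $\mathbb P(\tilde H\ne H)\le\delta$. Put $U=B\cup B'$. Given $U$, the law of $\tilde H\cup B''$ has density
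$$m\mapsto\mathbb E\big[s^{-|\tilde H|}\,\mathbf 1\{\tilde H\subseteq m\}\mid U\big]$$
with respect to the $s$-random law. With $H_1,H_2$ conditionally independent copies of $\tilde H$, its chi-square divergence is
$$\chi^2=\mathbb E\big[s^{-|H_1\cap H_2|}\mid U\big]-1\le s^{-n}\sum_j\mathbb P(j\in H\mid U)^2.$$

Let $g_j(B)=\mathbb P(j\in H\mid B)$, so that $\mathbb P(j\in H\mid U)=\mathbb E[g_j\mid U]$. The pairs of indicators $(B_i,U_i)$ are independent across $i$, with squared correlation $(1-s)/(2-s)\le1/2$. Expanding $g_j$ in products of standardized indicators gives
$$\|\mathbb E[g_j\mid U]\|^2\le\sum_S2^{-|S|}\|(g_j)_S\|^2\le\|g_j^{\le L}\|^2+2^{-L}\,\mathbb Eg_j.$$
By Hölder's inequality and (F3) with $\kappa=s$,
$$\|g_j^{\le L}\|^2=\mathbb E[g_j\,g_j^{\le L}]\le(\mathbb Eg_j)^{3/4}(9/s)^{L/4}\,\|g_j^{\le L}\|.$$
Since $\mathbb Eg_j\le a/k\le(s/36)^L$, this yields $\|g_j^{\le L}\|^2\le2^{-L}\mathbb Eg_j$. Summing over $j$,
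$$\mathbb E\chi^2\le2a\,s^{-n}2^{-L}\le\delta^2.$$

Thus $(U,\tilde H\cup B'')$ is within TV distance $\delta$ of $(U,B'')$. As $U\cup B''$ is $p$-random, the law of $M^0$ is within $2\delta$ of $\mathrm{Ber}(p)^{\otimes d}$.

*Step 4: conclusion.* By maximal coupling, replace $M^0$ with a mask $M\sim\mathrm{Ber}(p)^{\otimes d}$ such that $\mathbb P(M\ne M^0)\le2\delta=\varepsilon/2$. The loss of every $[0,1]$-valued predictor changes by at most $\varepsilon/2$. With (3), this gives $e(f\mid O)^2\ge\sigma_k-\varepsilon$. ∎

## D Proofs of Theorem 4.1 and Corollary 4.2

### D.1 Proof of Theorem 4.1

The first inequality holds because independent deletion is MAR.

Under any MAR mechanism, Bayes' rule shows that, given $O$, the missing entries are independent and have their original laws. Apply (F2) to $g=f^{\le L}$ conditionally on $O$. Then use Cauchy–Schwarz and (F3):
$$e(g\mid O)^2\le\sum_j\mathbb E\big[M_j(D_jg)^2\big]\le\sqrt p\,\sum_j\big(\mathbb E(D_jg)^4\big)^{1/2}\le\sqrt p\,(9/\kappa)^{L/2}L\operatorname{Var}f.$$

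Take $L=\lfloor1/(14t)\rfloor$. Since $L\le2^L$, $36/\kappa\le\kappa^{-7}$ and $p=\kappa^{1/t}$, the right side is at most $p^{1/4}\operatorname{Var}f$. Moreover $p^{1/4}\le2^{-1/(4t)}\le4t$. By (F1), $e(g\mid O)^2\le4\Delta_{\rm MCAR}(t)$.

Also by (F1),
$$\Delta_{\rm MCAR}(t)\ge(1-e^{-1/14})\|f^{>L}\|^2\ge\|f^{>L}\|^2/15.$$
Therefore $e(f\mid O)^2\le2e(g\mid O)^2+2\|f^{>L}\|^2\le38\,\Delta_{\rm MCAR}(t)$. ∎

### D.2 Proof of Corollary 4.2

By (F1),
$$(1-(1-p)^L)\,\|f^{>L}\|^2\le\Delta_{\rm MCAR}(p)\le pL+\|f^{>L}\|^2.$$
So stability for independent deletion is equivalent to the condition in part 1. Theorem 4.1 extends the equivalence to MAR, since $t\to0$ as $p\to0$.

For part 2, suppose the family is stable for disguised mechanisms. Given $\varepsilon$, choose $p$ with $\sup_f\Delta_{\rm dis}(p)\le\varepsilon$. Theorem 3.1 gives a single $k$ with $\sup_f\sigma_k\le2\varepsilon$.

Conversely, suppose $\sup_f\sigma_k\to0$. Center $f$, let $J$ attain $\sigma_k$, and put $h=\mathbb E[f\mid X_J]$. Each value of $X_J$ has probability at least $\kappa^k$, so $h^2\le\kappa^{-k}$. Predict $h$ when $X_J$ is fully observed, and $0$ otherwise. This gives
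$$\sqrt{\Delta_{\rm any}(p)}\le\sqrt{\sigma_k}+\sqrt{kp\,\kappa^{-k}}.$$
Letting $p\to0$ and then $k\to\infty$ proves stability for arbitrary mechanisms. The inequalities $\Delta_{\rm dis}\le\Delta_{\rm re}\le\Delta_{\rm any}$ complete the proof. ∎
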